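\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Br}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The Bit Cost of Order-optimum Composite Optimization from Distributed, Streaming Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of $m$ nodes that minimizes a composite convex function of $n$ variables in one pass over $T$ streaming samples per node. Nokleby and Bajwa showed that slow links suffice for the centralized error $\epsilon=\sigma D/\sqrt{mT}$ if messages are real vectors and the non-smooth component is negligible. We count bits and allow a much larger non-smooth component. Our main contributions are ($i$) an algorithm, termed accelerated distributed sketched error feedback (AD-SEF), that works on every connected graph and, in high dimension, attains error $O(\epsilon)$ with $O(n(1+\sqrt{LD^2/\epsilon}+MD/\epsilon))$ bits per node, times the logarithm of the graph radius, and ($ii$) a converse for arbitrary protocols that matches this cost up to a constant factor on large star networks. Here $L$ and $M$ are the smoothness and Lipschitz constants of the two components, $\sigma^2$ is the noise variance, and $D$ is the radius of the domain. Earlier order-optimum methods pay $nM^2D^2/\epsilon^2$ for the non-smooth component. The converse holds even though all nodes sample from the same distribution.
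\end{abstract}

\section{Introduction}
Many learning tasks reduce to the stochastic optimization problem
\begin{equation}
\min_{x\in X}\psi(x),\qquad \psi=f+h,
\end{equation}
where $X\subset\R^n$ has radius $D$, $f$ is convex and $L$-smooth, and $h$ is convex and $M$-Lipschitz. With distributed, streaming data, each of $m$ nodes receives $T$ samples and extracts from each one a subgradient with variance $\sigma^2$. A method is \emph{order-optimum} if its expected error is $O(\epsilon)$. Throughout, we write
\begin{equation}\label{eq:NK}
\epsilon=\frac{\sigma D}{\sqrt{mT}},\qquad N=\sqrt{\frac{LD^2}{\epsilon}},\qquad K=\frac{MD}{\epsilon}.
\end{equation}

Nokleby and Bajwa \cite{NB} asked how slow the links of an order-optimum network can be. Let $\rho$ be the number of communications rounds per sample, and let $\lambda_2$ be the second-largest eigenvalue magnitude of the mixing matrix. For fixed $L,D,\sigma$, their main result \cite[Theorem 2 and Corollary 2]{NB} shows that the accelerated method AD-SAMD is order-optimum when
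\begin{equation}\label{eq:NB}
\rho=\Omega\Big(\frac{m^{1/4}\log(mT)}{T^{3/4}\log(1/\lambda_2)}\Big),\qquad T=\Omega(m^{1/3}),\qquad M=O\Big(\min\Big\{\frac1m,\frac1{\sqrt{mT}}\Big\}\Big).
\end{equation}
Each of their messages consists of $n$ real numbers. In this paper we limit both the number of rounds and the number of bits, and we find that non-smoothness is much cheaper in bits than the number of rounds suggests.

\subsection{Relationship to Prior Work}
For vector messages, \eqref{eq:NB} has been improved. Kluger, Attia, and Koren \cite{KAK} obtain square-root dependence on the spectral gap for smooth objectives. Exact mini-batch averages \cite{Dekel} can also be formed on a spanning tree, as in \cite{TR}. Lan's method \cite{Lan} is then order-optimum after $O(1+N+K^2)$ averages, so each node sends $O(n(1+N+K^2))$ numbers. For smooth objectives, Woodworth et al.\ \cite{WBSS} show that this number of exchanges is necessary up to a logarithm.

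Existing compression results leave the term $nK^2$ intact. Quantized subgradient methods \cite{QSGD,RATQ} shorten each coordinate to a few bits. Error feedback \cite{Seide,Karim} permits shorter messages but takes proportionally more of them. The closest result is that of Islamov, As, and Fatkhullin \cite{SafeEF}, whose non-smooth method sends $O(nK^2)$ numbers and is optimal among zero-respecting methods with a worst-case contractive compressor. Our method lies outside that class. The accelerated compressed methods of \cite{He,ADEF} require smoothness. Communication sliding and related methods \cite{LLZ,Scaman} exchange only $O(K)$ vectors, ignoring graph factors. However, their stochastic guarantees take order $\sigma^2D^2/\epsilon^2=mT$ samples at \emph{each} node, which forfeits the speedup from collaboration.

The lower bounds in \cite{SafeEF,He} restrict the form of the algorithm. Those in \cite{TL,AK} allow general protocols, but they give the nodes different functions and grow only logarithmically with $1/\epsilon$.

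Our algorithm combines known tools: error feedback, common random sketches \cite{CORE,OPT}, randomized smoothing \cite{DBW}, optimistic steps with gradients taken at the running average \cite{Cut,Joulani}, and the method of multipliers \cite{Rock}. Yue et al.\ \cite{CORE} observed that the cost of a sketch is governed by the trace of the Hessian. Our converse uses a rarely informative oracle, as in \cite{Arj,WBSS}, and a deformed Wigner matrix, as in the query lower bounds of \cite{SER}. Lemma~\ref{lem:many} was suggested by the numerical-radius bound for nilpotent contractions \cite{HH}.

\subsection{Our Contributions}
Theorem~\ref{thm:upper} bounds the error of AD-SEF for every connected graph and every bit budget. With order $nB$ bits per node and $n\ge B$, the price of the budget is $LD^2/B^2+MD/B$. The non-smooth term in earlier order-optimum methods is $MD/\sqrt B$. The cost of order-optimality therefore falls from $n(N+K^2)$ to $n(N+K)$, apart from a logarithm of the graph radius, with no increase in the order of the number of samples or rounds. The main new step is to over-correct the error feedback, which creates a damping term that absorbs the sketching noise.

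Theorem~\ref{thm:lower} shows that both $LD^2/B^2$ and $MD/B$ are unavoidable on a large star network in high dimension. It places no restriction on coding, memory, or computation. To our knowledge, both theorems are new.

\subsection{Notation and Organization}
We write $\norm\cdot$ for the Euclidean norm, $\norm\cdot_F$ for the Frobenius norm, and $\Pi_X$ for projection onto $X$. A \emph{contraction} is a matrix with operator norm at most one. We put $\Br_F(x,y)=F(x)-F(y)-\ip{\nabla F(y)}{x-y}$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Section~\ref{sec:problem} gives the model. Section~\ref{sec:upper} presents AD-SEF, Section~\ref{sec:lower} presents the converse, and Section~\ref{sec:conc} concludes. All proofs appear in the appendix.

\section{Problem Formulation}\label{sec:problem}
Let $n,m\ge2$. The set $X$ is convex and compact, contains $0$, and lies in the ball of radius $D$ about $0$. The functions $f,h:\R^n\to\R$ are convex, $\nabla f$ is $L$-Lipschitz, and $h$ is $M$-Lipschitz. We suppose $\norm{\nabla f(0)}\le LD$, which can be arranged by enlarging $L$. Let $\psi^*=\min_X\psi$.

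\subsection{Distributed Stochastic Composite Optimization}
The nodes form a connected, undirected graph of radius $\Delta\ge1$. In data-acquisition round $t\le T$, node $i$ chooses one point $x\in\R^n$ and receives $G(x,\xi_i(t))$. The samples $\xi_i(t)$ are i.i.d., and for some $\sigma>0$,
\begin{equation}
\E G(x,\xi)=g(x)\in\partial\psi(x),\qquad \E\norm{G(x,\xi)-g(x)}^2\le\sigma^2 .
\end{equation}
Unlike \cite{NB}, we allow queries outside $X$, as is customary with randomized smoothing.

\subsection{Bit-limited Networks}
There are at most $\rho T$ communications rounds, and any $\lceil r/\rho\rceil$ consecutive data-acquisition rounds leave time for $r$ of them. In each communications round, a node broadcasts one binary string, possibly empty, to its neighbors. The nodes know the graph, $X$, and the problem constants, and they share a source of randomness. In a \emph{protocol}, each node's queries, messages, and output in $X$ are arbitrary measurable functions of its randomness and of what it has received so far.

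\subsection{Problem Statement}
The \emph{cost} of a node is the expected total length of its strings, maximized over admissible objectives and oracles. We seek the smallest cost per node at which a protocol can be order-optimum.

\section{Accelerated Distributed Sketched Error Feedback}\label{sec:upper}
Fix a budget parameter $B\ge1$, and suppose that
\[
S_0=\Big\lfloor\frac{T}{2\lceil2\Delta/\rho\rceil}\Big\rfloor\ge1 .
\]
The number of updates $S$, sketch dimension $k$, and mini-batch size $b$ are
\begin{equation}\label{eq:par1}
S=\min\{S_0,\lfloor nB\rfloor\},\qquad k=\min\{n,\lfloor nB/S\rfloor\},\qquad b=\lfloor T/(2S)\rfloor .
\end{equation}
Put $\beta=k/n$ and $\bar B=\beta S$, so that $\frac12\min\{S_0,B\}\le\bar B\le B$. Finally, let
\begin{equation}\label{eq:par2}
V^2=5M^2+\frac{\sigma^2}{mb},\qquad \lambda=96L+\frac{M\bar B}{D}+\frac{\bar B^2V}{D\sqrt S},\qquad \delta=\frac M\lambda,\qquad \gamma=\frac{\beta^2}{512\lambda}.
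\end{equation}
These choices give $\gamma^2S^3V^2\le D^2$.

\subsection{Smoothing and Penalty Preliminaries}
Let $\zeta\sim\mathcal N(0,I/n)$. Write $\bar\psi(x)=\E\psi(x+\delta\zeta)$, and define $\bar f$ and $\bar h$ in the same way. We need the following standard facts (cf.\ \cite{DBW}).

\begin{lemma}\label{lem:smooth}
We have $0\le\bar\psi-\psi\le2M^2/\lambda$. The function $\bar f$ is convex and $L$-smooth. The function $\bar h$ is convex, $C^2$, and $M$-Lipschitz, with $\tr\nabla^2\bar h\le n\lambda$. The vector $G(x+\delta\zeta,\xi)$ has mean $\nabla\bar\psi(x)$ and variance at most $\sigma^2+4M^2$.
\end{lemma}

We enforce the constraint through a multiplier $v\in\R^n$. Define
\[
\phi_v(y)=\min_{x\in X}\Big\{\ip v{x-y}+\frac\lambda2\norm{x-y}^2\Big\},\qquad F_v=\bar\psi+\phi_v .
\]
The minimum is attained at $x=\Pi_X(y-v/\lambda)$. Up to a constant, $\phi_v(y)$ equals $\frac\lambda2\operatorname{dist}(y-v/\lambda,X)^2$. It is therefore convex and $\lambda$-smooth, with gradient $\lambda(y-x)-v$.

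\begin{lemma}\label{lem:penalty}
Let $x^\circ$ minimize $\bar\psi$ over $X$, and let $g^\circ=\nabla\bar\psi(x^\circ)$. Then $F_v$ has a minimizer $y^*\in\R^n$, and $\norm{y^*}\le D+2\norm{v-g^\circ}/\lambda$. For any $y$, put $\mathcal G=F_v(y)-F_v(y^*)$, $x=\Pi_X(y-v/\lambda)$, and $v^+=v+\lambda(x-y)$. Then
\begin{align}
\norm{v^+-g^\circ}^2&\le13\lambda\mathcal G+\tfrac1{16}\norm{v-g^\circ}^2+48M^2,\label{eq:mult}\\
\bar\psi(x)-\bar\psi(x^\circ)&\le2\mathcal G+(2\norm{v-g^\circ}^2+16M^2)/\lambda.\label{eq:feas}
\end{align}
\end{lemma}

\subsection{Description of AD-SEF}
AD-SEF runs in stages of lengths $S_j=2^{j-1}\lceil2^{12}/\beta\rceil$, $j=1,\dots,J$. Here $J\ge0$ is the largest integer with $\sum_{j=1}^JS_j\le S$. Each stage minimizes $F_v$ approximately and then updates $v$.

The only communication is a \emph{sketched average} of local vectors $w^1,\dots,w^m$. Fix a rooted spanning tree of depth $\Delta$. Let $\mathcal T_i$ be the subtree rooted at $i$, and let $m_i=|\mathcal T_i|$. In a stage of length $S'$, node $i$ uses the quantization step $q_i$ given by
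\begin{equation}\label{eq:q}
q_i^2=\frac{D^2m_i}{kS'm(\Delta+1)} .
\end{equation}
For each average, the nodes draw a fresh common matrix $\Gamma\in\R^{k\times n}$, uniform among matrices with orthonormal rows. They also draw common, independent dithers $U_i$, uniform on $[-\frac12,\frac12]^k$. Working from the leaves to the root, node $i$ computes
\begin{equation}\label{eq:tree}
t_i=\frac1m\Gamma w^i+\sum_{l\text{ child of }i}\hat t_l,\qquad I_i=\operatorname{round}(t_i/q_i+U_i),\qquad \hat t_i=q_i(I_i-U_i),
\end{equation}
and sends $I_i\in\mathbb Z^k$. An integer $a$ is sent with a prefix code of length at most $C\log(2+a^2)$, such as a signed Elias code. The root's integers are relayed back down the tree, and every node forms $u=\Gamma^T\hat t_{\rm root}$.

Algorithm~\ref{alg} gives the whole method, with $a_s=\gamma s$ and $A_s=\gamma s(s+1)/2$. A sketched average takes $2\Delta$ communications rounds, which fit into $b$ data-acquisition rounds. Samples arriving in that time are discarded. Thus the algorithm ends within $2bS\le T$ data-acquisition rounds.

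\begin{algorithm}[t]
\caption{Accelerated distributed sketched error feedback (AD-SEF)}\label{alg}
\begin{algorithmic}[1]
\State $v\gets0$, $\hat x\gets0$
\For{$S'=S_1,\dots,S_J$}
\State $p_1,y_0\gets0$, and $e^i_1,g^i_0\gets0$ at every node $i$
\For{$s=1:S'$}
\State $w^i_s\gets e^i_s-a_sg^i_{s-1}$
\State $u_s\gets$ sketched average of the $w^i_s$, using $\Gamma_s$ \Comment{for $s=1$, set $u_1=0$ and send nothing}
\State $z_s\gets p_s+2u_s/\beta$, \quad $y_s\gets(A_{s-1}y_{s-1}+a_sz_s)/A_s$
\State $g^i_s\gets\nabla\phi_v(y_s)+{}$the mean of $b$ answers $G(y_s+\delta\zeta,\xi)$ \Comment{fresh $\zeta$ for every sample}
\State $p_{s+1}\gets p_s+u_s$, \quad $e^i_{s+1}\gets e^i_s-\Gamma_s^T\Gamma_sw^i_s-a_sg^i_s$
\EndFor
\State $\hat x\gets\Pi_X(y_{S'}-v/\lambda)$, \quad $v\gets v+\lambda(\hat x-y_{S'})$
\EndFor
\State \Return $\hat x$
\end{algorithmic}
\end{algorithm}

The vector $e^i_s$ holds gradient information that node $i$ has not yet sent. We drop the superscript for network averages, as in $w_s=\frac1m\sum_iw^i_s$. The vector $u_s/\beta$ is an unbiased estimate of $w_s$, and $z_s$ uses \emph{twice} this estimate. This is the over-correction that supplies damping.

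\subsection{Convergence Analysis}
Gradients are taken at a point that depends on the current sketch. We first bound their correlation with the sketching noise.

\begin{lemma}\label{lem:sketch}
Fix vectors $w^i$ with average $w$, and let $P=\Gamma^T\Gamma$. Their sketched average is $u=Pw+\upsilon$, where $\E\upsilon=0$ and $\E\norm\upsilon^2\le D^2/S'$. Moreover, $\omega=u-\beta w$ satisfies, for all fixed $x,v$ and $t\ge0$,
\[
\E\ip{\nabla F_v(x+t\omega)}\omega\le8\lambda t\,\big(\beta\norm w^2+\E\norm\upsilon^2\big).
\]
\end{lemma}

Next, we bound the error and the cost of one stage.

\begin{lemma}\label{lem:stage}
Condition on the past at the start of a stage of length $S'$, and let $y^*$ minimize $F_v$. Then
\[
\E F_v(y_{S'})-F_v(y^*)\le\frac{1024\lambda(\norm{y^*}^2+26D^2)}{(\beta S')^2}.
\]
For each $i$, the sum of $\E\norm{I_i}^2$ over the stage is at most $CkS'\Delta(1+\norm{y^*}^2/D^2)$.
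\end{lemma}

Combining the stages gives the main result.

\begin{theorem}\label{thm:upper}
On any connected graph, AD-SEF has cost at most $CnB\log(1+\Delta)$ at every node. All nodes return the same $\hat x\in X$, and
\begin{equation}\label{eq:main}
\E\psi(\hat x)-\psi^*\le C\left[\frac{\sigma D}{\sqrt{mT}}+\frac{LD^2}{\min\{S_0,B\}^2}+\frac{MD}{\min\{\sqrt{S_0},\,B,\,\sqrt{nB}\}}\right].
\end{equation}
\end{theorem}

Taking $B=1+N+K+K^2/n$ yields conditions for order-optimality.

\begin{corollary}\label{cor:upper}
Suppose $T\ge C(1+N+K^2)$ and $\rho T\ge C\Delta(1+N+K^2)$. Then AD-SEF attains error $O(\sigma D/\sqrt{mT})$ at a cost per node of
\[
O\Big(\big(n(1+N+K)+K^2\big)\log(1+\Delta)\Big)\quad\text{bits}.
\]
\end{corollary}

\subsection{Discussion}
For fixed $L,D,\sigma$ we have $N=\Theta((mT)^{1/4})$ and $K=\Theta(M\sqrt{mT})$. The conditions of Corollary~\ref{cor:upper} become
\[
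\rho=\Omega\Big(\Delta\Big(\frac{m^{1/4}}{T^{3/4}}+mM^2\Big)\Big),\qquad T=\Omega(m^{1/3}),\qquad M=O(m^{-1/2}).
\]
The $r$th power of the mixing matrix is positive once $\lambda_2^r<1/m$, so $\Delta\le1+\log m/\log(1/\lambda_2)$. Since AD-SAMD also needs at least one round per update, our conditions cover the regime \eqref{eq:NB}. They agree with the conditions for Lan's method with exact tree averages. The gain over that method is in the cost.

Suppose that $n\ge K$, and ignore the factor $\log(1+\Delta)$. For all admissible $M=O((mT)^{-1/4})$, the cost is $O(n(mT)^{1/4})$ bits, as if the objective were smooth. At $M=\Theta(m^{-1/2})$ with $T\ge m$, the cost is $O(n\sqrt T)$, whereas the earlier bound is $O(nT)$.

Fixed-length messages cost only a logarithmic factor. The proof of Theorem~\ref{thm:upper} bounds the sum of the second moments of all integers in \eqref{eq:tree} by $CmkS\Delta$. By Markov's inequality, they all fit into words of $O(\log(mnT))$ bits except with probability $S^{-2}$. If overflowing integers are clipped, the output still lies in $X$. The added error is $O((LD^2+MD)/S^2)$, which \eqref{eq:main} absorbs.

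\section{A Converse for Arbitrary Protocols}\label{sec:lower}
We now take the graph to be a star, as when devices share one base station. We limit only the broadcasts of the hub. The leaves may send as much as they like.

\subsection{Description of the Hard Instance}
Let $X$ be the ball of radius $D$, and suppose $L+M>0$. Fix $B\ge1$ and an integer $\ell\ge1$, and set
\[
\tau=\frac1{25\ell^2},\qquad d=\Big\lceil\frac{2^{27}B}{\tau^4}\Big\rceil,\qquad \mu=\max\Big\{\frac M3,\frac{LD}{5d}\Big\},\qquad \nu=n+1 .
\]
Let $W$ be a symmetric $\nu\times\nu$ matrix with independent entries, $\mathcal N(0,1/\nu)$ above the diagonal and $\mathcal N(0,2/\nu)$ on it. With $e_1$ now denoting the first coordinate vector, define
\begin{equation}\label{eq:hard}
H=(2+d^{-2})I-W-e_1e_1^T,\qquad y(x)=(d^{-1/2},x/D),\qquad \psi(x)=\mu D\sqrt{y(x)^THy(x)+d^{-2}} .
\end{equation}
The oracle is $G(x,\xi)=\xi\nabla\psi(x)/p$, where $\xi$ is Bernoulli with mean $p=\min\{1,(M+LD/B)^2/\sigma^2\}$. We call a query \emph{informative} if $\xi=1$. Its answer is determined by $x$ and the product $Wy(x)$.

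\begin{lemma}\label{lem:instance}
If $n\ge Cd^5$, then with probability at least $0.9$ over $W$, the objective and oracle are admissible and $\psi^*\le2\mu D/d$.
\end{lemma}

\subsection{Lower Bound Analysis}
Let $q_1,\dots,q_Q\in\R^\nu$ be orthonormal vectors, grouped into consecutive \emph{batches} of fixed sizes. Write the matrix $Y=(q_s^TWq_t)_{s,t}$ as $R+R^T+Z$, where $R$ is strictly block lower triangular and $Z$ is block diagonal. The \emph{defect} is the least $\eta$ such that $\norm Z_F\le2\eta$ and $R$ is within Frobenius distance $\eta$ of a contraction.

\begin{lemma}\label{lem:defect}
Suppose each batch is a function of the products $Wq_t$ from earlier batches. Then, for all $a>0$,
\[
\Pr\big[\eta>3Q/\sqrt\nu+2a\big]\le2e^{-\nu a^2/2}.
\]
\end{lemma}

The next two lemmas are deterministic. The first says that one good point, reached by sequential queries, forces order $d$ directions near the top of the spectrum.

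\begin{lemma}\label{lem:many}
Suppose the batches are singletons and $\eta\le1/(10d^2)$. Let $y\in\R^Q$ satisfy $y_1^2=1/d$, $\norm y^2\le2$, and $2\norm y^2-y^TYy-y_1^2\le8/d^2$. Then there are at least $1000B/\tau^2$ orthonormal vectors $u$, each supported within the support of $y$, with $u^TYu\ge2-\tau$.
\end{lemma}

The second says that a few batches cannot contain many such directions unless the defect is large.

\begin{lemma}\label{lem:few}
Suppose there are at most $\ell$ batches. If $U$ has $k_1\ge1$ orthonormal columns and $\tr(U^TYU)\ge(2-3\tau)k_1$, then $\eta>\tau\sqrt{k_1}$.
\end{lemma}

Once the hub's strings are fixed, the informative queries of the leaves form only a few batches. A union bound over those strings gives the converse.

\begin{theorem}\label{thm:lower}
Let $B\ge1$ and $\vartheta=T(M+LD/B)^2/\sigma^2$. Let the integer $\ell\ge1$ satisfy $m\vartheta^{\ell+1}/(\ell+1)!\le0.1$, and let $n\ge Cm^2\ell^2d^5+\rho T$. For every protocol on the star whose hub has cost at most $nB$, and for every node's output $\hat x$, there are an admissible objective and oracle on the ball of radius $D$ with
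\[
\E\psi(\hat x)-\psi^*\ge c\left[\frac{LD^2}{(\ell^8B)^2}+\frac{MD}{\ell^8B}\right].
\]
\end{theorem}

\begin{corollary}\label{cor:lower}
Fix $a\in(0,1/2)$ and a sufficiently large constant $C_0$. Suppose the conditions of Corollary~\ref{cor:upper} hold, $N+K$ is sufficiently large in terms of $a$ and $C_0$, and $N+K\le m^{1/2-a}$. For all $n$ above a polynomial in $m$ and $\rho T$, the least cost per node that guarantees error $C_0\epsilon$ on the star, with $X$ a ball, is
\[
\Theta\big(n(N+K)\big)=\Theta\left(n\sqrt{\frac{LD}{\sigma}}\,(mT)^{1/4}+n\frac M\sigma\sqrt{mT}\right).
\]
The implied constants depend only on $a$ and $C_0$.
\end{corollary}

\subsection{Discussion}
Corollary~\ref{cor:lower} shows that no guarantee valid on all graphs can improve the dependence of Corollary~\ref{cor:upper} on $nN$ or $nK$. For $M=0$ and fixed $L,D,\sigma$, its regime is $m^{1/3}\lesssim T\lesssim m^{1-4a}$. This is essentially the range of $T$ that acceleration opens up in \cite{NB}. If only $\vartheta\le1$ is known, we can take $\ell=O(\log m)$, and Theorem~\ref{thm:lower} loses a power of $\log m$.

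\section{Conclusion}\label{sec:conc}
We have shown that, in high dimension, order-optimum composite optimization from streaming data costs $O(n(1+N+K)\log(1+\Delta))$ bits per node. On large stars, this is the exact order among all protocols.

Both results have limits. AD-SEF is Euclidean, and it needs shared randomness, a spanning tree, and queries outside $X$. We have not optimized its constants or tested it numerically. The converse concerns stars with many nodes in high dimension. It does not determine the cost on other graphs, or for streams so long that a single node makes substantial progress alone.

\appendix
We repeatedly use the fact that a convex, $\Lambda$-smooth function $F$ on $\R^n$ satisfies
\begin{equation}\label{eq:coco}
\norm{\nabla F(x)-\nabla F(y)}^2\le2\Lambda\Br_F(x,y).
\end{equation}
We write $F_v=f_v+\bar h$, where $f_v=\bar f+\phi_v$ is convex and $2\lambda$-smooth. Note that $\Br_{f_v}\le\Br_{F_v}$ and $\Br_{\bar f}\le\Br_{\bar\psi}$.

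\subsection{Proof of Lemma \ref{lem:smooth}}
If $M=0$, then $h$ is constant, $\delta=0$, and the claims are immediate. Otherwise, convolution preserves convexity and both Lipschitz constants, makes $\bar h$ smooth, and gives $\nabla\bar\psi(x)=\E g(x+\delta\zeta)$. Since $L\delta\le M$, we have $0\le\bar\psi-\psi\le L\delta^2/2+M\delta\le2M^2/\lambda$. Gaussian integration by parts gives
\[
\tr\nabla^2\bar h(x)=\frac n\delta\,\E\ip{\nabla h(x+\delta\zeta)}\zeta\le\frac{nM}\delta=n\lambda .
\]
The variance is at most $\sigma^2+\E\norm{g(x+\delta\zeta)-\nabla f(x)}^2\le\sigma^2+2L^2\delta^2+2M^2\le\sigma^2+4M^2$.

\subsection{Proof of Lemma \ref{lem:penalty}}
Let $r=x-y$ and $\Br=\Br_{\bar\psi}(y,x^\circ)$. By the definition of $F_v$,
\[
F_v(y)-\bar\psi(x^\circ)=\Br+\ip{g^\circ}{x-x^\circ}+\ip{v-g^\circ}r+\tfrac\lambda2\norm r^2 .
\]
The first two terms on the right are nonnegative, and $\ip{v-g^\circ}r\ge-\norm{v-g^\circ}^2/\lambda-\lambda\norm r^2/4$. Thus $F_v$ is coercive and has a minimizer. Since $\min F_v\le F_v(x^\circ)\le\bar\psi(x^\circ)$,
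\begin{equation}\label{eq:star}
\Br+\ip{g^\circ}{x-x^\circ}+\tfrac\lambda4\norm r^2\le\mathcal G+\norm{v-g^\circ}^2/\lambda .
\end{equation}
Taking $y=y^*$ gives the bound on $\norm{y^*}$.

Next, $v^+=-\nabla\phi_v(y)=\nabla\bar\psi(y)-\nabla F_v(y)$. By \eqref{eq:coco} and $\nabla F_v(y^*)=0$,
\[
\norm{\nabla F_v(y)}\le\sqrt{4\lambda\mathcal G}+2M,\qquad \norm{\nabla\bar\psi(y)-g^\circ}\le\sqrt{2L\Br}+2M .
\]
Hence $\norm{v^+-g^\circ}^2\le12\lambda\mathcal G+6L\Br+48M^2$. Now \eqref{eq:star} and $\lambda\ge96L$ give \eqref{eq:mult}.

Finally, $\Br_{\bar\psi}(x,y)\le L\norm r^2/2+2M\norm r$, so
\begin{align*}
\bar\psi(x)-\bar\psi(x^\circ)&=\ip{g^\circ}{x-x^\circ}+\Br+\ip{\nabla\bar\psi(y)-g^\circ}r+\Br_{\bar\psi}(x,y)\\
&\le\ip{g^\circ}{x-x^\circ}+2\Br+L\norm r^2+4M\norm r .
\end{align*}
Using $4M\norm r\le\lambda\norm r^2/4+16M^2/\lambda$ and \eqref{eq:star} proves \eqref{eq:feas}.

\subsection{Proof of Lemma \ref{lem:sketch}}
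For any fixed $t_i$, the error $\hat t_i-t_i$ is uniform on $[-q_i/2,q_i/2]^k$. This is the usual property of subtractive dither \cite{GS}. Conditioning successively from the leaves to the root shows that these errors are independent of each other and of $\Gamma$. Summing \eqref{eq:tree} gives $u=Pw+\upsilon$ with $\upsilon=\Gamma^T\sum_i(\hat t_i-t_i)$. Each node belongs to at most $\Delta+1$ subtrees, so
\begin{equation}\label{eq:qsum}
\sum_{l\in\mathcal T_i}\E\norm{\hat t_l-t_l}^2\le k\sum_{l\in\mathcal T_i}q_l^2\le\frac{D^2m_i}{S'm}.
\end{equation}
At the root, this proves the first claim.

Put $\Xi=\beta\norm w^2+\E\norm\upsilon^2$. Since $\E P=\beta I$, we have $\E\omega=0$ and $\E\norm\omega^2\le\Xi$. By smoothness, $\E\ip{\nabla f_v(x+t\omega)}\omega\le2\lambda t\Xi$. It remains to treat $\bar h$.

Let $\hat w$ be a unit vector along $w$, arbitrary if $w=0$, and write $\omega=\alpha\hat w+\omega_\perp$ with $\omega_\perp\perp\hat w$. The variable $\hat w^TP\hat w$ has the $\mathrm{Beta}(k/2,(n-k)/2)$ law, or equals one if $k=n$. Its variance is $2\beta(1-\beta)/(n+2)$. The vector $\upsilon$ is isotropic and has mean zero given $\Gamma$. Therefore $\E\alpha^2\le2\Xi/n$.

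The law of $\omega$ is invariant under orthogonal maps that fix $\hat w$. Given $\alpha$ and $\norm{\omega_\perp}$, the vector $\omega_\perp$ is thus uniform on a sphere in $\hat w^\perp$. The Laplacian of $\bar h$ along $\hat w^\perp$ is at most $n\lambda$, so the divergence theorem in dimension $n-1$ gives
\[
\E\ip{\nabla\bar h(x+t\omega)-\nabla\bar h(x)}{\omega_\perp}\le\frac{n\lambda t}{n-1}\E\norm{\omega_\perp}^2\le2\lambda t\Xi .
\]
Let $\bar H$ be the average of $\nabla^2\bar h$ over the segment $[x,x+t\omega]$, so that $0\preceq\bar H\preceq n\lambda I$. Let $\mathcal I=\ip{\nabla\bar h(x+t\omega)-\nabla\bar h(x)}\omega=t\omega^T\bar H\omega$. The part of $\mathcal I$ along $\hat w$ satisfies
\[
t\alpha\hat w^T\bar H\omega\le\tfrac t2\alpha^2\hat w^T\bar H\hat w+\tfrac t2\omega^T\bar H\omega\le\tfrac12tn\lambda\alpha^2+\tfrac12\mathcal I .
\]
Hence $\E\mathcal I\le3\lambda t\Xi+\frac12\E\mathcal I$, that is, $\E\mathcal I\le6\lambda t\Xi$. Adding the bound for $f_v$ completes the proof.

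\subsection{Proof of Lemma \ref{lem:stage}}
Write $F=F_v$, and define
\[
\Phi_s=\tfrac12\norm{p_s+e_s-y^*}^2+\tfrac12\norm{e_s}^2,\qquad d_s=a_s(g_s-g_{s-1}).
\]
We suppress the index $s$ where possible and set $\upsilon_1=0$. Let $w'=e-ag=w-d$. The updates give $p_{s+1}+e_{s+1}=p+w'+\upsilon$ and $e_{s+1}=w'-Pw$. Replacing $e$ by $w'$ in $\Phi_s$ changes it by $-a\ip g{p+2w'-y^*}-a^2\norm g^2$. Accounting also for $\upsilon$ and $Pw$, we obtain the identity
\begin{align*}
\Phi_{s+1}-\Phi_s={}&-a\ip g{p+2w-y^*}+\ip{ag}{2d-\upsilon}-\norm{ag}^2\\
&-\tfrac12\norm{Pw}^2+\ip d{Pw}+\ip\upsilon{p+e-y^*}+\tfrac12\norm\upsilon^2 .
\end{align*}
We have $\ip{ag}{2d-\upsilon}-\norm{ag}^2\le2\norm d^2+\frac12\norm\upsilon^2$ and $\ip d{Pw}\le\norm d^2+\frac14\norm{Pw}^2$. The vectors $p,e,w$ are fixed before the sketch is drawn, and $g_s$ is conditionally unbiased for $\nabla F(y_s)$. Therefore
\begin{equation}\label{eq:pot}
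\E[\Phi_{s+1}-\Phi_s]\le\E\Big[-a\ip{\nabla F(y_s)}{p+2w-y^*}-\tfrac\beta4\norm w^2+3\norm d^2+\norm\upsilon^2\Big].
\end{equation}

Now $z_s=p+2w+2\omega/\beta$. Thus $y_s$ is a point fixed before the sketch plus $t\omega$, where $t=2a_s/(\beta A_s)$. Lemma~\ref{lem:sketch} and $a_s^2/A_s\le2\gamma$ give
\begin{equation}\label{eq:heat}
\frac{2a_s}\beta\E\ip{\nabla F(y_s)}\omega\le\frac{64\lambda\gamma}{\beta^2}\E\big[\beta\norm w^2+\norm\upsilon^2\big]=\tfrac18\E\big[\beta\norm w^2+\norm\upsilon^2\big].
\end{equation}
This also holds for $s=1$, where $\omega=0$. By convexity and the definition of $y_s$,
\[
A_s(F(y_s)-F(y^*))-A_{s-1}(F(y_{s-1})-F(y^*))\le a_s\ip{\nabla F(y_s)}{z_s-y^*}-A_{s-1}\Br_F(y_{s-1},y_s).
\]
Summing this over $s$ and applying \eqref{eq:pot} and \eqref{eq:heat} yields
\begin{multline}\label{eq:sum}
A_{S'}\E[F(y_{S'})-F(y^*)]+\frac\beta8\sum_s\E\norm{w_s}^2\\
\le\tfrac12\norm{y^*}^2+\tfrac98D^2+\sum_s\E\big[3\norm{d_s}^2-A_{s-1}\Br_F(y_{s-1},y_s)\big].
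\end{multline}

By Lemma~\ref{lem:smooth}, $\E\norm{g_s-\nabla f_v(y_s)}^2\le M^2+(\sigma^2+4M^2)/(mb)\le V^2$. For $s\ge2$, \eqref{eq:coco} then gives
\[
3\E\norm{d_s}^2\le24\lambda a_s^2\,\E\Br_F(y_{s-1},y_s)+24a_s^2V^2 ,
\]
and $24\lambda a_s^2\le A_{s-1}$ because $\lambda\gamma\le1/512$. For $s=1$ we have $y_1=0$ and $\norm{\nabla f_v(y^*)}=\norm{\nabla\bar h(y^*)}\le M$. Hence $\E\norm{g_1}^2\le8\lambda^2\norm{y^*}^2+8V^2$, and $3\E\norm{d_1}^2\le\frac12\norm{y^*}^2+24a_1^2V^2$. Since $\sum_sa_s^2V^2\le\gamma^2S^3V^2\le D^2$, the right side of \eqref{eq:sum} is at most $\norm{y^*}^2+26D^2$. The error bound follows from $A_{S'}\ge(\beta S')^2/(1024\lambda)$. We also obtain
\begin{equation}\label{eq:w}
\beta\sum_s\E\norm{w_s}^2\le8(\norm{y^*}^2+26D^2).
\end{equation}

For the integers, fix $i$. Put $\tilde e_s=\frac1m\sum_{l\in\mathcal T_i}(e^l_s-e_s)$, and define $\tilde g_s$ and $\tilde w_s$ likewise. The local gradients are conditionally i.i.d. Thus $\tilde g_s$ has conditional mean zero and $\E\norm{\tilde g_s}^2\le V^2m_i/m$. The update reads
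\[
\tilde e_{s+1}=(I-P_s)\tilde e_s+a_sP_s\tilde g_{s-1}-a_s\tilde g_s ,
\]
and its first two terms are orthogonal. Put $\chi=D^2m_i/(S'm)$. Since $a_s^2V^2\le D^2/S'$,
\[
\E\norm{\tilde e_{s+1}}^2\le(1-\beta)\E\norm{\tilde e_s}^2+2\chi .
\]
It follows that $\beta\E\norm{\tilde e_s}^2\le2\chi$ and $\beta\E\norm{\tilde w_s}^2\le6\chi$.

At step $s$, the vector $t_i$ equals $\Gamma_s(\frac{m_i}mw_s+\tilde w_s)$ plus the quantization errors of the descendants of $i$. By \eqref{eq:qsum} and \eqref{eq:w}, the sum of $\E\norm{t_i}^2$ over the stage is at most $C(\norm{y^*}^2+D^2)m_i/m$. Since $\norm{I_i}\le\norm{t_i}/q_i+\sqrt k$, the claim follows from \eqref{eq:q}.

\subsection{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:upper}}
If $J=0$, then $\bar B<2^{12}$ and nothing is sent. The bound $\psi(0)-\psi^*\le LD^2+MD$ then implies \eqref{eq:main}. Suppose $J\ge1$, and let $B_j=\beta S_j$. We have $2^{12}\le B_1\le2^{12}+1$, $B_{j+1}=2B_j$, and $\bar B/4\le B_J\le\bar B$.

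Let $v_j$ be the multiplier in stage $j$, let $\mathcal G_j$ be the final gap in that stage, and put $\kappa_j=\E\norm{v_j-g^\circ}^2/(\lambda D)^2$. Since $\norm{g^\circ}\le2LD+L\delta+M\le2\lambda D$, we have $\kappa_1\le4$. Lemmas~\ref{lem:penalty} and \ref{lem:stage} give, in stage $j$,
\[
\E\norm{y^*}^2\le(2+8\kappa_j)D^2,\qquad \E\mathcal G_j\le2^{15}\lambda D^2(1+\kappa_j)/B_j^2 .
\]
Also $M\le\lambda D/\bar B\le\lambda D/B_j$. Substituting into \eqref{eq:mult} gives $\kappa_{j+1}\le\kappa_j/8+2^{19}/B_j^2$. Thus $B_{j+1}^2\kappa_{j+1}\le\frac12B_j^2\kappa_j+2^{21}$, so $\kappa_j\le C/B_j^2$ for all $j$.

Applying \eqref{eq:feas} to the last stage and using Lemma~\ref{lem:smooth}, we get
\[
\E\psi(\hat x)-\psi^*\le2\E\mathcal G_J+2\lambda D^2\kappa_J+\frac{18M^2}\lambda\le\frac{C\lambda D^2}{\bar B^2}\le C\Big[\frac{LD^2}{\bar B^2}+\frac{MD}{\bar B}+\frac{VD}{\sqrt S}\Big].
\]
Because $bS\ge T/4$, we have $V/\sqrt S\le\sqrt5M/\sqrt S+2\sigma/\sqrt{mT}$. Together with $S\ge\min\{S_0,nB/2\}$ and $\bar B\ge\frac12\min\{S_0,B\}$, this proves \eqref{eq:main}.

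Each node sends its own integers and relays those of the root, at most $2kS$ integers in all. Since $\E\norm{y^*}^2\le CD^2$ in every stage, Lemma~\ref{lem:stage} bounds the sum of their second moments by $CkS\Delta$. By Jensen's inequality, the expected number of bits is at most $CkS\log(1+\Delta)$. Finally, $kS\le nB$.

Under the conditions of Corollary~\ref{cor:upper}, $S_0\ge1+N+K^2$. With $B=1+N+K+K^2/n$, every term in the bracket of \eqref{eq:main} is then at most $\epsilon$.

\subsection{Proof of Lemma \ref{lem:instance}}
We use two standard Gaussian inequalities \cite{AT}. The Sudakov--Fernique inequality says that, of two Gaussian processes with the same mean function, one whose increments all have smaller variance has smaller expected supremum. Gaussian concentration says that a $\Lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $e^{-a^2/(2\Lambda^2)}$.

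For unit vectors $y,y'$,
\[
\E(y^TWy-y'^TWy')^2=\tfrac4\nu(1-\ip y{y'}^2)\le\tfrac4\nu\norm{y-y'}^2 .
\]
Let $g\sim\mathcal N(0,I/\nu)$, and let $\perp$ denote the component orthogonal to $e_1$. Then
\[
\E\lambda_{\max}(\pm W+e_1e_1^T)\le\E\max_{\norm y=1}\big[2\ip gy+1-\norm{y_\perp}^2\big]\le\E\big[2|g_1|+1+\norm{g_\perp}^2\big]\le2+\frac2{\sqrt\nu}.
\]
Both eigenvalues are $\sqrt{2/\nu}$-Lipschitz functions of standard Gaussians. With probability at least $0.95$, both are at most $2+d^{-2}$, and so $0\preceq H\preceq5I$.

In that case $\psi$ is the norm of an affine map, hence convex. It is $\sqrt5\mu$-Lipschitz and $(5\mu d/D)$-smooth. We take $(f,h)=(0,\psi)$ if $\mu=M/3$, and $(f,h)=(\psi,0)$ otherwise. The oracle variance is at most $5\mu^2(1-p)/p\le\sigma^2$, because $5\mu^2\le(M+LD/B)^2$. The instance is therefore admissible.

By Householder tridiagonalization \cite{DE}, there is an orthonormal basis starting with $e_1$ in which $W$ is tridiagonal. Its diagonal entries are $\mathcal N(0,2/\nu)$, and its $j$th off-diagonal entry is distributed as $\chi_{\nu-j}/\sqrt\nu$. For $j\le d$,
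\[
\E(\chi_{\nu-j}/\sqrt\nu-1)^2\le\E(\chi^2_{\nu-j}/\nu-1)^2\le3/\nu .
\]
The leading $d\times d$ block thus has expected squared Frobenius distance at most $8d/\nu$ from the adjacency matrix of a path. With probability at least $0.95$, the distance is at most $d^{-2}$. Take the vector $y$ with coordinates $c_j=(1-j/d)_+/\sqrt d$, $j\ge0$, in this basis. It has norm at most one and $c_0=d^{-1/2}$, so it equals $y(x)$ for some $x\in X$. Moreover,
\[
y^THy\le\sum_{j=0}^{d-1}(c_j-c_{j+1})^2+2d^{-2}=3d^{-2}.
\]
Hence $\psi^*\le2\mu D/d$.

\subsection{Proof of Lemma \ref{lem:defect}}
Reveal $Wq_1,Wq_2,\dots$ in order. By orthogonal invariance and induction, given the first $t-1$ products, the compression of $W$ to $\{q_1,\dots,q_{t-1}\}^\perp$ is again a symmetric Gaussian matrix with the original variances. Define $\zeta_t$ as follows. Its component orthogonal to $q_1,\dots,q_t$ is that of $Wq_t$. Its coordinate along $q_t$ is $q_t^TWq_t/\sqrt2$. Its coordinates along $q_1,\dots,q_{t-1}$ are fresh $\mathcal N(0,1/\nu)$ variables. Then $\zeta_t\sim\mathcal N(0,I/\nu)$ given the past, so $\Sigma=[\zeta_1,\dots,\zeta_Q]$ has i.i.d.\ entries.

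For $s>t$ we have $Y_{st}=\ip{q_s}{\zeta_t}$. Hence $[q_1,\dots,q_Q]^T\Sigma=R+R'$, where $R'$ consists of the entries for which the batch of $s$ is no later than that of $t$. For those entries, $q_s$ is known before $\zeta_t$ is revealed. They are therefore i.i.d.\ $\mathcal N(0,1/\nu)$. Also $\norm Z_F\le\sqrt2\norm{R'}_F$.

Let $\varrho(\Sigma)$ be the Frobenius distance from $\Sigma$ to the contractions. We have shown that $\eta\le\norm{R'}_F+\varrho(\Sigma)$. Clearly $\E\norm{R'}_F\le Q/\sqrt\nu$. Truncating singular values gives $\varrho(\Sigma)\le\norm{\Sigma^T\Sigma-I}_F$, whose mean square is $Q(Q+1)/\nu$. The two means thus sum to at most $3Q/\sqrt\nu$. Each term is a $1$-Lipschitz function of i.i.d.\ $\mathcal N(0,1/\nu)$ variables, so Gaussian concentration and a union bound finish the proof.

\subsection{Proof of Lemma \ref{lem:many}}
Note that $d\ge18$, that $\eta\le\tau/4$, and that $\norm{Rz}^2\le\norm z^2+6\eta$ whenever $\norm z^2\le2$. Put
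\[
\iota=2\norm y^2-2\ip y{Ry}-y_1^2\le8/d^2+4\eta,\qquad r=y-y_1e_1-Ry .
\]
The first row of $R$ is zero, so $\norm r^2=\iota+\norm{Ry}^2-\norm y^2\le9/d^2$. Also $1/d=y_1^2=\iota-2\ip yr\le9/d^2+6\norm y/d$, which gives $\norm y\ge1/12$.

Let $\Pi_t$ project onto the first $t$ coordinates. Triangularity gives $\Pi_tR\Pi_ty=\Pi_t(y-y_1e_1-r)$. Consequently,
\begin{equation}\label{eq:leak}
\norm{(I-\Pi_t)R\Pi_ty}^2\le\norm{\Pi_ty}^2+6\eta-\norm{\Pi_t(y-y_1e_1-r)}^2\le6\eta+\frac{1+6\sqrt2}d\le\frac{10}d .
\end{equation}
For $t\ge2$ we have $y_t=(R\Pi_{t-1}y)_t+r_t$. By \eqref{eq:leak}, $y_t^2\le16/d$ for all $t$.

Let $\theta=20/(\tau\sqrt d)$. Cut the indices greedily into consecutive intervals on which $y$ has squared norm in $[\theta^2,2\theta^2]$, leaving a remainder below $\theta^2$. The number of intervals is at least $\norm y^2/(2\theta^2)-1\ge2^{-17}\tau^2d-1\ge1000B/\tau^2$. Let $z=(\Pi_{t'}-\Pi_t)y$ be one of the pieces. By triangularity and \eqref{eq:leak},
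\[
\ip z{Rz}=\ip z{Ry}-\ip z{R\Pi_ty}\ge\norm z^2-\norm z\Big(\frac1{\sqrt d}+\frac3d+\sqrt{\frac{10}d}\Big)\ge\norm z^2-\frac{5\norm z}{\sqrt d}.
\]
Thus $u=z/\norm z$ satisfies $u^TYu\ge2-10/(\theta\sqrt d)-2\eta\ge2-\tau$. The pieces have disjoint supports, so these vectors are orthonormal.

\subsection{Proof of Lemma \ref{lem:few}}
Suppose $\eta\le\tau\sqrt{k_1}$. Every contraction $U'$ satisfies $\norm{RU'}_F\le\norm{U'}_F+\eta$. Also $2\tr(U^TRU)\ge(2-3\tau)k_1-2\eta\sqrt{k_1}$. Hence
\[
\norm{U-RU}_F^2\le3\tau k_1+4\eta\sqrt{k_1}+\eta^2\le8\tau k_1 .
\]
Let $\Pi_i$ project onto the first $i$ batches, with $\Pi_0=0$. Since $\Pi_iR=\Pi_iR\Pi_{i-1}$,
\[
\norm{\Pi_iU}_F\le\norm{\Pi_{i-1}U}_F+\eta+\sqrt{8\tau k_1}\le\norm{\Pi_{i-1}U}_F+4\sqrt{\tau k_1}.
\]
Summing over the batches gives $\sqrt{k_1}\le4\ell\sqrt{\tau k_1}=\frac45\sqrt{k_1}$, a contradiction.

\subsection{Proof of Theorem \ref{thm:lower}}
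Draw $W$ as above, and let $\mathcal E$ be the event of Lemma~\ref{lem:instance}. To define the run for every $W$, replace $y^THy$ by its positive part in the formula for $\nabla\psi$. Each answer is still determined by the query and at most one product with $W$.

Since $Tp\le\vartheta$, the probability that some node has more than $\ell$ informative queries is at most $m\vartheta^{\ell+1}/(\ell+1)!\le0.1$. Fix all the randomness of the protocol, and fix values $\xi_i(t)$ for which this does not happen. Only $W$ remains random. We order the informative queries in two ways.

\emph{Order by time.} List $e_1$, then the vectors $y(x)$ of all informative queries in time order, and then $y(\hat x)$. Let $\mathcal S$ be their span. Apply Gram--Schmidt, skipping dependent vectors, and pad at the end to obtain $Q=m\ell+2$ vectors. Each vector is a function of the products of $W$ with its predecessors. Apply Lemma~\ref{lem:defect} with singleton batches and $a=3/\sqrt\nu$. By the assumption on $n$, the defect is at most $1/(10d^2)$ with probability at least $0.9$.

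\emph{Order by local depth.} A \emph{transcript} is a possible sequence of hub strings. Call it \emph{short} if its total length is at most $20nB$. Counting lengths and contents, there are at most $2^{40nB+\rho T}\le2^{41nB}$ short transcripts.

For a fixed transcript $\pi$, simulate every leaf as if the hub had sent $\pi$. The $i$th informative query of a leaf then depends only on its own first $i-1$ informative answers. Let batch $i$ consist of the vectors $y(x)$ of these $i$th queries, with $e_1$ added to the first batch. Orthonormalize in this order, replacing each dependent vector by a new orthogonal unit vector chosen by a fixed rule. Let $\mathcal S_\pi$ be the resulting span. There are at most $\ell$ batches, and Lemma~\ref{lem:defect} applies. Take $a=8\sqrt B$. With probability at least
\[
1-2^{41nB}\cdot2e^{-32\nu B}\ge0.9,
\]
the defect is at most $17\sqrt B$ for all short $\pi$ simultaneously.

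\emph{Combining the orders.} Over all the randomness, Markov's inequality shows that the probability that $\mathcal E$ holds and the actual transcript is not short is at most $0.05$. Hence, with probability at least $1/2$, all the favorable events above hold and the actual transcript $\pi$ is short. We claim that $\psi(\hat x)>3\mu D/d$ in this case.

Otherwise $y(\hat x)^THy(\hat x)\le8/d^2$, and Lemma~\ref{lem:many} applies in the time-ordered basis. It gives a subspace $\mathcal U\subset\mathcal S$ of dimension $k_0\ge1000B/\tau^2$ on which the compression of $W$ has trace at least $(2-\tau)k_0$. For the actual transcript, the simulated leaves behave exactly as the real ones. Thus $\mathcal S_\pi$ contains every generator of $\mathcal S$, except possibly the output and the at most $\ell$ informative queries of the hub. It follows that $\mathcal U\cap\mathcal S_\pi$ has dimension $k_1\ge k_0-\ell-1\ge k_0/2$.

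The proof of Lemma~\ref{lem:instance} gives $H\succeq0$ on $\mathcal E$, so $W\preceq(2+\tau)I$. The trace on $\mathcal U\cap\mathcal S_\pi$ is therefore at least
\[
(2-\tau)k_0-(2+\tau)(k_0-k_1)\ge(2-3\tau)k_1 .
\]
By Lemma~\ref{lem:few}, the depth-ordered defect exceeds $\tau\sqrt{k_1}\ge\sqrt{500B}>17\sqrt B$. This contradiction proves the claim.

So, with probability at least $1/2$, the event $\mathcal E$ holds and the error is at least $\mu D/d$. Some fixed $W\in\mathcal E$ must then have expected error at least $\mu D/(2d)$. Since $d\le C\ell^8B$, the theorem follows.

\subsection{Proof of Corollary \ref{cor:lower}}
The upper bound is Corollary~\ref{cor:upper} with $\Delta=1$ and $n\ge K$. For the lower bound, let $B=c_1(N+K)$, with $c_1\le1/2$ to be chosen. By \eqref{eq:NK},
\[
\vartheta=\frac{(K+N^2/B)^2}m\le\frac{(N+K)^2}{c_1^2m}\le\frac{m^{-2a}}{c_1^2}.
\]
When $N+K$, and hence $m$, is large enough, we have $B\ge1$ and $\vartheta\le m^{-a}$. Theorem~\ref{thm:lower} then applies with $\ell=\max\{3,\lceil1/a\rceil\}$. For a constant $c_a>0$ depending only on $a$, any protocol of cost at most $nB$ has worst-case error at least
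\[
c_a\Big(\frac{N^2}{B^2}+\frac KB\Big)\epsilon\ge\frac{c_a}{2c_1}\epsilon .
\]
Choosing $c_1<c_a/(2C_0)$ completes the proof.

\end{document}
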